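# How Long Does Transfer Last in Multi-task Bayesian Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task Bayesian optimization queries $n$ correlated functions in every round, so that each profits from the observations of the others. We ask how many rounds this advantage survives. For a Matérn prior of any smoothness $\nu$ in dimension $d$, and tasks with pairwise correlation $\rho$, we determine the optimal Bayesian regret jointly in $n$, $\rho$ and the horizon $T$, up to factors polylogarithmic in $nT$. If $\nu\ge2$, the advantage ends after $(1-\rho)^{-2}$ rounds, however many tasks there are. If $1<\nu<2$, it ends after $(n^{2/d}/(1-\rho))^{\nu/(\nu-1)}$ rounds, and the regret has a further transition at $\nu=3/2$. If $\nu\le1$, the regret per task is $1+\sqrt{T(1/n+1-\rho)}$, so the advantage persists at every polynomial horizon. For $\nu\le2$, the characterization extends to every task correlation matrix that is a covariance of bounded rank plus a multiple of the identity. A variant of multi-task GP-UCB attains all of these rates.

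**Keywords:** Bayesian Optimization, Multi-task Optimization, Regret Lower Bounds

## 1. Introduction

Expensive black-box functions often come in families. One device is designed for several operating conditions, or one learning algorithm is tuned on several datasets (Swersky et al., 2013). Dai et al. (2020) optimize such a family with a joint Gaussian process, querying each task once per round at a point of its own. At first the tasks explore the same regions, and every observation is useful to all of them. Later each task concentrates its queries near its own maximizer. Once these neighborhoods separate, a task may have nothing left to learn from the others, however strong the correlation.

We study when this happens, by proving matching upper and lower bounds on the regret. The answer is governed by smoothness, and rough functions share information for longer. A small perturbation moves the maximizer of a smooth function, so similar tasks end up in different places. The peaks of a rough function are too sharp to be moved, so a large family of similar tasks has only a few candidate maximizers in total.

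## 2. Related Works

### 2.1 Gaussian Processes

We use the multi-task Gaussian process (GP) of Bonilla et al. (2008), in which $\mathrm{Cov}(f^i(x),f^j(y))=K_{ij}k_X(x,y)$. Our $k_X$ is a unit-variance Matérn kernel, whose spectral density at frequency $\zeta$ is comparable to $(1+|\zeta|^2)^{-\nu-d/2}$.

The geometry behind our result has precedents in the study of convex hulls of Brownian motion (Cranston et al., 1989) and of integrated processes (Sinai, 1992; Molchan, 2017). We borrow the use of Cameron–Martin shifts from work on persistence probabilities (Aurzada and Dereich, 2013). One of our second-moment arguments follows the projection estimates of Falconer and Howroyd (1997).

### 2.2 Bayesian Optimization with Gaussian Processes

Srinivas et al. (2012) bound the regret of GP-UCB through the maximum information gain. Under the prior, the rate for a single task is about $\sqrt T$. This was shown in one dimension by Scarlett (2018) for smooth kernels and by Wang et al. (2022) for Brownian motion. Upper bounds of this order in every dimension, for $\nu>2$, come from Iwazaki (2025), Takeno and Iwazaki (2026a) and Zheng (2026). Like Grill et al. (2018) and Zheng (2026), we count near-optimal cells in expectation. We need this count for the union over many tasks.

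### 2.3 Multi-task Bayesian Optimization

Standard guarantees for correlated tasks are expressed through a joint information gain (Krause and Ong, 2011; Deshmukh et al., 2017; Chowdhury and Gopalan, 2021; Sessa et al., 2023). In our protocol, Dai et al. (2020) state the bound $\tilde O(\sqrt{T\gamma_T/n})$ for MT-GP-UCB, where $\gamma_T$ is the information gain of $T$ rounds. With pairwise correlation $\rho$ and noise variance $\sigma^2$,
$$\gamma_T\ge\tfrac n2\log\big(1+(1-\rho)T/\sigma^2\big).$$
A bound of this form therefore shows no gain over $\sqrt T$ once $T\ge(1-\rho)^{-1}$. We show that the gain lasts polynomially longer, and we determine its size.

We do not use their bound, whose proof treats the observations of one round as independent given the past. We handle simultaneous queries by separating the rounds in which a variance drops sharply, in the spirit of Chan et al. (2021) and Takeno and Iwazaki (2026b).

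## 3. The Paired Multi-task GP-UCB Algorithm

Let $\mathcal X=[0,1]^d$. A *unit field* is a centered GP with kernel $k_X$. The task kernel is known and has the form
$$K=(1-\lambda^2)K_0+\lambda^2I,\qquad 0\le\lambda\le1,$$
where $K_0$ is a correlation matrix of rank at most $r$. Equivalently,
$$f^i=\sqrt{1-\lambda^2}\,\langle\theta_i,g\rangle+\lambda u^i,$$
where the $\theta_i\in\mathbb R^r$ are unit vectors and $g_1,\dots,g_r,u^1,\dots,u^n$ are independent unit fields. The tasks are *equicorrelated*, with correlation $\rho=1-\lambda^2$, when every entry of $K_0$ is 1.

In round $t$, a policy chooses $x_t^1,\dots,x_t^n$. It then observes each $f^i(x_t^i)$ with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. Its regret is
$$R_T=\frac1n\sum_{i=1}^n\sum_{t=1}^T\big(\max_{\mathcal X} f^i-f^i(x_t^i)\big).$$

Put $N=nT$, $L=\log(N+8)$, $\alpha=\min(\nu,1)$ and $b=\min(\nu,2)$. Let $\mathcal X_N$ be the regular grid with $\lceil N^{1/\alpha}\rceil+1$ points per axis, and let $\beta=2\log(N^3|\mathcal X_N|^2)$. We write $\mu^i$ and $\mathrm{sd}$ for posterior means and standard deviations given the data of all tasks.

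The algorithm works in *steps* of two rounds. At the start of a step, each task $i$ does the following.

1. Choose a leader and a challenger,
$$x=\arg\max_{y\in\mathcal X_N}\mu^i(y),\qquad x'=\arg\max_{y\in\mathcal X_N}\ \mu^i(y)+\beta^{1/2}\,\mathrm{sd}\big(f^i(y)-f^i(x)\big).$$
Set $s=\mathrm{sd}(f^i(x')-f^i(x))$ and $\ell=|x'-x|$. The pair is *short* if $\lambda\ell^\alpha\le s/L$, and *long* otherwise.

2. If $1<\nu<2$ and the pair is long, let $D$ be the largest power of $1/2$ with $\lambda\ell D^{\nu-1}\le s/L$, and let $B=\lambda^{-2}D^{-\nu}$. The pair is *anchored* if $B\le\min(Ts,1/s)$. In that case let $z$ be a point of $D\mathbb Z^d\cap\mathcal X$ nearest to $x$. For each coordinate $k$, let $z^k=z+De_k$ if this point lies in $\mathcal X$, and $z^k=z-De_k$ otherwise.

3. If the pair is anchored and $|x'_k-x_k|\,\mathrm{sd}(f^i(z^k)-f^i(z))>Ds/L$ for some $k$, query $z$ and $z^k$. We call this a *calibration*. Otherwise query $x$ and $x'$. We call this a *comparison*.

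The first rule is the leader–challenger rule of best-arm identification (Xu et al., 2018). A calibration measures the task's own slope over a longer baseline, after which the fine structure can be borrowed from other tasks. Paying for suboptimal but informative queries is familiar from linear bandits (Lattimore and Szepesvári, 2017).

## 4. Theoretical Analysis

We write $X\lesssim Y$ for $X\le L^CY$, and $X\approx Y$ if also $Y\lesssim X$. Constants depend only on $d$, $r$, $k_X$ and $\sigma$. In particular, they do not depend on $n$, $T$, $\lambda$ or $K_0$. The proofs are in Appendix A.

The regret has two parts. Define the task distance $\delta_{ij}=\sqrt{2-2K_{ij}}$, let $\delta(G)$ be the diameter of a group $G$ of tasks, and put $\kappa=1-\alpha/b$. The *shared cost* is $S=\sup_{0<\epsilon\le1}S(\epsilon)$, where
$$S(\epsilon)=\frac1n\min_{\Pi}\sum_{G\in\Pi}\min\Big\{T|G|\epsilon,\ \frac1\epsilon\Big(1+\frac{\delta(G)}{\epsilon^\kappa}\Big)^d\Big\}$$
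and $\Pi$ ranges over partitions of the tasks. Informally, a group either accepts error $\epsilon$ or pays $1/\epsilon$ at each of its candidate maximizers.

The *private cost* accounts for learning the fields $u^i$:
$$P=\begin{cases}\lambda\sqrt T,&\nu\le1,\\ \min\{\lambda^\nu T^{\nu/2},\ \lambda^{2-\nu}\sqrt T\},&1<\nu\le3/2,\\ \min\{\lambda^\nu T^{\nu/2},\ \lambda^{3\nu-4}T^{\nu-1},\ \lambda^{\frac{2-\nu}{2\nu-2}}\sqrt T\},&3/2<\nu<2,\\ \min\{\lambda^2T,\ \sqrt T\},&\nu\ge2.\end{cases}$$

**Theorem 1** *The paired algorithm satisfies $\mathbb ER_T\lesssim1+S+P$. If $\nu\le2$, or if the tasks are equicorrelated, then every policy satisfies $\mathbb ER_T\gtrsim1+S+P$.*

For equicorrelated tasks the shared cost is explicit.

**Lemma 2** *For equicorrelated tasks, $S\approx\sqrt{T/n}+W$, where*
$$W=\min\Big\{\sqrt T,\ T\big(\lambda^d/(nT)\big)^{1/(2+\kappa d)}\Big\}.$$
*If $\nu\le1$ or $\nu\ge2$, then $W\le\sqrt{T/n}+P$.*

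Independent tasks have optimal regret $\approx\sqrt T$, so we say that transfer has ended once the optimal regret returns to this order. Theorem 1 and Lemma 2 give the following answer to our question.

| Smoothness | Optimal regret | Horizon at which transfer ends |
|---|---|---|
| $\nu\le1$ | $1+\sqrt{T(1/n+1-\rho)}$ | none that is polynomial |
| $1<\nu<2$ | $1+\sqrt{T/n}+P+W$ | $\big(n^{2/d}/(1-\rho)\big)^{\nu/(\nu-1)}$ |
| $\nu\ge2$ | $1+\sqrt{T/n}+\min\{(1-\rho)T,\sqrt T\}$ | $(1-\rho)^{-2}$ |

Since logarithms are suppressed, the last column concerns the regime in which $n$, $(1-\rho)^{-1}$ and $T$ are polynomially related.

## 5. Examples

Take $d=2$ and $\rho=1-1/n$. Information-gain bounds show no benefit beyond $T=n$. For $T\ge n$, the three most common Matérn kernels behave as follows.

- For $\nu=1/2$, the optimal regret is $\approx\sqrt{T/n}$, as if the tasks were identical.
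- For $\nu=3/2$, it is $\approx(T/n)^{3/4}$ until $T=n^2$, then $n^{-1/4}\sqrt T$ until $T=n^4$, then $n^{-3/4}T^{5/8}$ until $T=n^6$, and $\sqrt T$ afterwards.
- For $\nu=5/2$, it is $\approx T/n$ until $T=n^2$, and $\sqrt T$ afterwards.

## 6. Conclusion and Future Work

We determined the optimal regret for equicorrelated tasks at every Matérn smoothness, and for bounded-rank-plus-identity kernels when $\nu\le2$. Our bounds do not resolve constant-factor gains at fixed $n$ or $\rho$. We also do not claim a matching lower bound for general $K_0$ when $\nu>2$. It remains open whether the original MT-GP-UCB attains these rates.

## Appendix A. Proofs

We assume that $N$ exceeds a large constant, since otherwise both sides of Theorem 1 are of constant order. All length scales below are at least $N^{-C}$, so their logarithms are $O(L)$.

The *gap* of $x$ for a function $F$ is $\Delta_F(x)=\max F-F(x)$, and $x$ is *$\epsilon$-optimal* if its gap is at most $\epsilon$. The *$h$-cells* are the cubes of side $1/\lceil\sqrt d/h\rceil$ that partition $\mathcal X$. A cell $J$ has center $z_J$, and it is *central* if it meets $[1/4,3/4]^d$. We write $\mathrm{Reg}=nR_T$.

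### A.1 Standard Facts

We use Dudley's entropy bound, Gaussian concentration and the Cameron–Martin theorem (Bogachev, 1998).

**Regularity.** Let $F$ be a unit field and $|x-y|\le\eta$. The spectral density gives
$$\|F(x)-F(y)\|_{L^2}\le C\sqrt L\,\eta^\alpha,\qquad \|\nabla F(x)-\nabla F(y)\|_{L^2}\le C\sqrt L\,\eta^{b-1}.$$
Here and below, statements about gradients are for $\nu>1$. Hence there is an event $\Omega$ of probability at least $1-N^{-2}$ on which, uniformly in $x$, $y$ and $\eta$,
$$|F|\lesssim1,\quad|\nabla F|\lesssim1,\quad|F(x)-F(y)|\lesssim\eta^\alpha,\quad|\nabla F(x)-\nabla F(y)|\lesssim\eta^{b-1}.$$
This holds simultaneously for all $u^i$, all $f^i$, and all nonzero $f^i\pm f^j$ normalized to unit variance. By Cauchy–Schwarz, an event of probability $O(N^{-2})$ contributes $O(1)$ to $\mathbb E\,\mathrm{Reg}$.

**Bumps.** Let $\|\cdot\|$ be the RKHS norm of $k_X$, which is equivalent to the Sobolev norm of order $\nu+d/2$. By Fourier scaling, a fixed smooth compactly supported function, dilated to width $\eta\le C$, has norm $O(\eta^{-\nu})$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals 1 on the ball of radius $1/2$ and vanishes outside the unit ball. For an $h$-cell $J$, put
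$$A=L^{-2},\qquad w_J(y)=A\big(h^2+|y-z_J|^2\big)^{b/2}.$$
Then $\|w_J\|\le C/L$. For $\nu\ge2$, this holds because $w_J/A$ is a quadratic with bounded coefficients. For $\nu<2$, a dyadic partition of unity splits $w_J$ into $O(L)$ pieces. The piece of width $\eta$ is $A\eta^\nu$ times a dilated, uniformly smooth bump, so it has norm $O(A)$.

**Shifts.** Let $\omega=(f^1,\dots,f^n)$. Adding $K_{ij}\psi$ to every $f^j$, which we call a *joint shift* along task $i$, has Cameron–Martin norm $\|\psi\|$. Adding $\psi$ to $f^i$ alone has norm at most $\|\psi\|/\lambda$. If a shift $\omega\mapsto\omega'$ has norm at most $C/L$, its log-likelihood ratio exceeds 1 with probability at most $e^{-cL^2}$. So for every measurable $\Phi$ with values in $[0,1]$,
$$\mathbb E\Phi(\omega')\le e\,\mathbb E\Phi(\omega)+e^{-cL^2}.\tag{1}$$
The last term stays negligible after multiplication by $N^C$, and we omit it.

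Let $o$ be the center of $\mathcal X$. Smooth functions lie in the support of the prior, so the event
$$\mathcal E_i=\big\{\,\big|f^i(x)+|x-o|^2\big|\le0.01\ \text{ for all }x\,\big\}$$
has constant positive probability. On this event, all $0.01$-optimal points of $f^i$ lie in $[1/4,3/4]^d$.

**Two-point bound.** Let $R^i(\omega)$ be the expected cumulative regret of task $i$ given $\omega$. Suppose that task $i$ equals $F$ in $\omega$ and $F'$ in $\omega'$. Then $\Delta_F+\Delta_{F'}\ge\Gamma:=\max F+\max F'-\max(F+F')$ everywhere. The Bretagnolle–Huber inequality and the chain rule for relative entropy give
$$R^i(\omega)+R^i(\omega')\ge\tfrac12T\Gamma e^{-\mathrm{KL}},\qquad \mathrm{KL}=\frac1{2\sigma^2}\mathbb E_\omega\sum_{j,t}(f^j-f'^j)(x_t^j)^2.\tag{2}$$

### A.2 Near-optimal Sets

Call $x$ an *$h$-peak* of $F$ if $F(y)\le F(x)+A(h^b+|y-x|^b)$ for all $y\in\mathcal X$.

**Lemma 3** *Let $F$ be a unit field plus a deterministic linear function. The expected number of $h$-cells containing an $h$-peak is $O(1)$. If $\epsilon\lesssim h^b$, the expected number containing an $\epsilon$-optimal point is $\lesssim1$.*

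**Proof** Let $x\in J$ be a peak. We have $w_J(x)\le2Ah^b$ and $A|y-x|^b\le2w_J(y)$. Any maximizer $y$ of $F-3w_J$ therefore satisfies
$$3w_J(y)\le3w_J(x)+F(y)-F(x)\le7Ah^b+2w_J(y),$$
so $|y-z_J|\le7^{1/b}h$. By (1), the probability that $J$ contains a peak is at most $e$ times the probability that all maximizers of $F$ are this close to $z_J$. The latter probabilities sum to $O(1)$.

For the second claim, enlarge $h$ by a power of $L$ until $\epsilon\le Ah^b$. This changes cell counts by at most a power of $L$, and it makes every $\epsilon$-optimal point a peak. ■

**Lemma 4** *There is a constant $C_*$ with the following property. Let $\delta(G)\le2L^{-C_*}$ and $\epsilon\lesssim h^b$. Let $M_G$ be the number of $h$-cells containing an $\epsilon$-optimal point of some task in $G$. Then $\mathbb E[M_G1_\Omega]\lesssim(1+\delta(G)/h^{b-\alpha})^d$.*

**Proof** After enlarging $h$, assume $\epsilon\le Ah^b/3$. Fix $i\in G$. Let $x$ be $\epsilon$-optimal for some $j\in G$, and put $F=f^j-f^i$. For all $y$,
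$$f^i(y)-f^i(x)+F(y)-F(x)\le\epsilon.$$

Suppose $\nu\le1$. On $\Omega$, for $C_*$ large, $|F(y)-F(x)|\le\frac A3(h^b+|y-x|^b)$. So $x$ is a peak of $f^i$, and Lemma 3 applies.

If $\nu>1$, the same bound holds for $F(y)-F(x)-\langle\nabla F(x),y-x\rangle$, and $|\nabla F(x)|\lesssim\delta(G)$. Round $\nabla F(x)$ to a vector $v$ within distance $Ah^{b-1}/3$, taken from a deterministic net of size $\lesssim(1+\delta(G)/h^{b-1})^d$. Since $h^{b-1}|y-x|\le h^b+|y-x|^b$, the point $x$ is a peak of $f^i+\langle v,\cdot\rangle$. Now sum Lemma 3 over the net. ■

**Lemma 5** *Let $\nu<2$, let $f$ be a unit field, and let $\epsilon\lesssim h^\nu$. Count the $h$-cells containing an $\epsilon$-optimal point whose distance from some other $\epsilon$-optimal point lies in $(\ell,2\ell]$. The expected count is $\lesssim\min\{1,(h/\ell)^\nu\}$.*

**Proof** Enlarge $h$ so that $\epsilon\le Ah^\nu$. By Lemma 3 we may assume $h\le\ell$.

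Fix $(\ell/8)$-cells $U,U'$ that could contain the two points. Each $U$ has $O(1)$ such partners. The cutoff $\chi_U=\chi(4(\cdot-z_U)/\ell)$ equals 1 on $U$ and 0 on $U'$. For an $h$-cell $J$ meeting $U$, let $\mathcal T_J$ be the event that both $J\cap U$ and $U'$ contain $\epsilon$-optimal points. For integers $1\le k\le(\ell/h)^\nu$, put
$$F=f+(kAh^\nu-3w_J)\chi_U.$$
The dyadic estimate of Section A.1 shows that this shift has norm at most $C/L$. On $\mathcal T_J$, the function $F$ has three properties:

1. Its maximizers over $U$ lie within $7^{1/\nu}h$ of $z_J$, as in Lemma 3.
2. $|\max_UF-\max_{U'}F-kAh^\nu|\le7Ah^\nu$.
3. $U$ contains a $7Ah^\nu$-optimal point of $F$.

Any one function has the first two properties for only $O(1)$ pairs $(J,k)$. Applying (1) and summing over $(J,k)$ gives
$$(\ell/h)^\nu\sum_J\mathbb P(\mathcal T_J)\le C\,\mathbb P(U\text{ contains a }7Ah^\nu\text{-optimal point of }f).$$
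By Lemma 3, the right side sums over $(U,U')$ to $\lesssim1$. ■

### A.3 Counting Comparisons

Posterior variances depend only on the query locations, so in this subsection we regard the locations as fixed. A comparison $q$ observes $Z_q=f^i(x')-f^i(x)$ with noise $\zeta_q$ of variance $2\sigma^2$. Let $\mathrm{sd}_q$ denote the standard deviation given the data $\mathcal F_q$ that precede its step. Given a level $s\le1$, call $q$ *resolved* if the standard deviation of $Z_q$ after its step is at most $s/2$.

**Lemma 6** *Let $V$ be a finite-dimensional subspace of the closed linear span of the fields. Consider comparisons with $\mathrm{sd}_q(Z_q)\ge s$ for which some $Z'_q\in V$ has $\mathrm{sd}_q(Z_q-Z_q')\le s/10$. The resolved ones occupy $\lesssim\dim V$ steps, and the number of unresolved ones is $\lesssim s^{-2}\dim V$.*

**Proof** There are at most $2N$ observations, each of a variable with unit prior variance. They reduce any variance by a factor of at most $1+2N/\sigma^2$. Hence $I(V;\text{data})\le CL\dim V$.

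A step with a resolved comparison lowers the standard deviation of $Z'_q$ from at least $0.9s$ to at most $0.6s$. It thus adds at least $\log(3/2)$ to this mutual information, which proves the first claim.

List the unresolved comparisons in time order, and put
$$O_q=Z_q+\zeta_q-\mathbb E[Z_q-Z'_q\mid\mathcal F_q].$$
These variables are functions of the data. The noise $\zeta_q$ is independent of the fields, of $\mathcal F_q$, and of the earlier variables $O_{<q}$. Therefore
$$\mathrm{Var}(O_q\mid O_{<q})\ge\frac{s^2}4+2\sigma^2,\qquad \mathrm{Var}(O_q\mid O_{<q},V)\le\mathrm{Var}(O_q-Z_q')\le\frac{s^2}{100}+2\sigma^2.$$
By the chain rule, each $O_q$ contributes at least $cs^2$ to $I(V;O)$, and $I(V;O)\le I(V;\text{data})$. ■

### A.4 Proof of the Upper Bound in Theorem 1

If $T$ is odd, add one round. With probability at least $1-N^{-2}$, every increment of every task between grid points stays within $\beta^{1/2}$ posterior standard deviations of its mean at every step. We work on the intersection of this event with $\Omega$.

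Consider a pair $q=(x,x')$ with parameters $s_q$ and $\ell_q$. Then
$$\max_{\mathcal X_N}f^i-f^i(x)\le\mu^i(x')-\mu^i(x)+\beta^{1/2}s_q,\qquad f^i(x)-f^i(x')\le\mu^i(x)-\mu^i(x')+\beta^{1/2}s_q.$$
Since $\mu^i(x')\le\mu^i(x)$, both points have gap $\lesssim s_q+1/N$. Pairs with $s_q\le1/N$ are never anchored, because $B>1$. They contribute $\lesssim1$ to $\mathrm{Reg}$.

Sort the other pairs into $\lesssim1$ classes according to dyadic ranges $s<s_q\le2s$ and $\ell<\ell_q\le2\ell$, and according to the value of $D$ when it is defined. Fix a class.

Choose $h^b=sL^{-C}$ so that, on each $h$-cell, a unit field is within $s/100$ in $L^2$ of its Taylor polynomial at the center. The degree is 0 if $\nu\le1$ and 1 otherwise. Let $M_i$ count the cells containing a leader or challenger of task $i$ in this class. By Lemmas 3 and 5,
$$\mathbb EM_i\lesssim1,\qquad\text{and if }\nu<2,\quad\mathbb EM_i\lesssim\pi:=\min\{1,s/\ell^\nu\}.$$

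Apply Lemma 6 with $V$ spanned by the Taylor coefficients of $f^i$ on these cells. Task $i$ makes $\lesssim M_i$ resolved comparisons, and all its comparisons in the class together incur regret
$$\lesssim M_i\min\{Ts,1/s\}.\tag{3}$$

**Calibrations.** For an anchored pair, the definitions give $s\approx\lambda\ell D^{\nu-1}$, $s\le D^\nu$, $\ell_q\le D$ and $h\le D$.

Because $z$ is the nearest lattice point, $2x-z\in\mathcal X$. Taylor's formula gives $f^i(z)+f^i(2x-z)\ge2f^i(x)-L^CD^\nu$, so $z$ has gap $\lesssim D^\nu$.

Let $\ell'=|x_k'-x_k|$. Exchanging the $k$-th coordinates of $x$ and $x'$ gives two points of $\mathcal X$. Since $x$ and $x'$ are both near-optimal, this implies $|\partial_kf^i(x)|\,\ell'\lesssim s+\ell^\nu$. So $z^k$ has gap
$$\lesssim D^\nu+D(s+\ell^\nu)/\ell'\lesssim D^\nu\ell/\ell'.$$

After $m$ calibrations at $(z,k)$, the variance of $f^i(z^k)-f^i(z)$ is at most $\min\{4,2\sigma^2/m\}$. Each $(z,k)$ is therefore calibrated $\lesssim(\ell'/(Ds))^2$ times per dyadic range of $\ell'$. There are $O(M_i)$ possible points $z$. Hence the calibrations of task $i$ incur regret
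$$\lesssim M_iD^{\nu-2}(\ell/s)^2\lesssim M_iB.\tag{4}$$

**The private cost.** We show that calibrations and long unanchored comparisons cost $\lesssim P$ per task in expectation.

If $\nu\le1$, long pairs have $\pi\lesssim\lambda$, so (3) gives $\lambda\sqrt T$.

If $\nu\ge2$, then (3) gives $\sqrt T$. For the other term we use Theorem 1.1 of Ota (2026). It states that for a centered continuous GP $f$ on a compact metric space, the squared diameter of the $\epsilon$-optimal set in the canonical metric has expectation at most $8\epsilon\,\mathbb E\max f$. The canonical metric here is at least $c|x-y|$. So task $i$ has a pair in our class with probability $\lesssim s/\ell^2$. For long pairs, the expected regret is thus $\lesssim Ts^2/\ell^2\lesssim\lambda^2T$.

If $1<\nu<2$, then (3), (4) and the anchoring rule bound the cost by $\pi\min\{Ts,1/s,B\}$, where
$$\pi\lesssim\lambda^{2-\nu}(Bs)^{1-\nu},\qquad B\ge\lambda^{-2}.$$
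We bound the minimum by weighted geometric means of its three entries.

- The weights $(\nu/2,\,1-\nu/2,\,0)$ give $\lambda^\nu T^{\nu/2}$.
- For $\nu\le3/2$, the weights $(1/2,\,3/2-\nu,\,\nu-1)$ give $\lambda^{2-\nu}\sqrt T$.
- For $\nu>3/2$, the weights $(\nu-1,\,0,\,2-\nu)$ give $\lambda^{3\nu-4}T^{\nu-1}$.
- For $\nu>3/2$, the weights $(1/2,\,0,\,1/2)$ and the bound $\pi\le\pi^{1/(2\nu-2)}$ give $\lambda^{(2-\nu)/(2\nu-2)}\sqrt T$.

**The shared cost.** It remains to treat comparisons that are short or anchored. If $\lambda>L^{-C_*}$, then $P\gtrsim\sqrt T$ and (3) suffices.

Otherwise, let $G$ be a group of the partition attaining $S(s)$. We have $\delta_{ij}^2\le|\theta_i-\theta_j|^2+2\lambda^2$, so $G$ splits into $\lesssim1$ subgroups to which Lemma 4 applies. The expected number of cells containing leaders or challengers of $G$ is therefore $\lesssim(1+\delta(G)/s^\kappa)^d$.

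Let $V$ be spanned by the Taylor coefficients of $g$ on these cells, together with the values of $g$ at the associated points $z$ and $z^k$. Its dimension is $O(1)$ per cell. For a short pair, define the functional $\Theta F=F(x')-F(x)$. For an anchored pair, define
$$\Theta F=F(x')-F(x)-\sum_k\frac{x'_k-x_k}{z^k_k-z_k}\big(F(z^k)-F(z)\big).$$
Since no calibration was triggered, $\mathrm{sd}_q(Z_q-\Theta f^i)\le2ds/L$.

The $L^2$ norm of $\Theta u^i$ is at most $C\sqrt L\,\ell^\alpha$ in the short case. In the anchored case it is at most $C\sqrt L\,\ell D^{\nu-1}$, as one sees by writing each increment as an integral of $\nabla u^i$ and subtracting $\nabla u^i(x)$. In both cases $\lambda\|\Theta u^i\|_{L^2}\le Cs/\sqrt L$. Finally, $\Theta\langle\theta_i,g\rangle$ is within $s/50$ of $V$.

So Lemma 6 applies and bounds the unresolved comparisons of the whole group. We showed above that the resolved ones number $\lesssim|G|$ in expectation. The expected regret of the group is thus
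$$\lesssim|G|+\min\big\{T|G|s,\ s^{-1}(1+\delta(G)/s^\kappa)^d\big\}.$$
Summing over groups and classes and dividing by $n$ completes the proof. ■

### A.5 Proof of the Lower Bound in Theorem 1

The first queries are independent of the tasks, so $\mathbb ER_T\ge\mathbb E\max f^1>0$. This gives the term 1, and it lets us ignore additive errors $\lesssim1$ in $\mathbb ER_T$. When proving the term $P$ we may assume $\lambda\sqrt T\ge1$, since otherwise $P\le1$.

#### Both costs for $\nu\le1$

The partition with a single group gives $S\le C\sqrt{T/n}$.

For $h^\nu\le1/L$, split every field into independent parts with frequencies below and above $1/h$. Write $f^i=f_0+f_1$ accordingly. By the spectral density and Dudley's bound, the following holds with probability at least $1-N^{-2}$. The high-frequency parts of all $f^j$ and $u^j$ are bounded by $C\sqrt L\,h^\nu$, and the Hessian of $f_0$ is bounded by $C\sqrt L\,h^{\nu-2}$.

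The function $\Psi(\gamma)=\mathbb E\max(f_0+\gamma f_1)$ is convex. We claim that
$$\Psi(1)-\Psi(0)\gtrsim h^\nu.\tag{5}$$
We always have $\mathbb E[\max f^i\mid f_0]\ge\max f_0$. By considering $\mathcal E_i$, we see that with constant probability $f_0$ obeys the Hessian bound and has a maximizer $x_0\in[1/4,3/4]^d$. At $y=x_0+\eta e_1$ with $\eta\le h$, the field $f_0$ is then lower by at most $C\sqrt L\,h^{\nu-2}\eta^2$. Given $f_0$, the increment $f_1(y)-f_1(x_0)$ is a centered Gaussian with standard deviation at least $c\eta^\nu$. For $\eta=hL^{-C}$ the latter dominates. Taking the better of $x_0$ and $y$ gains at least $c\eta^\nu$ in expectation, which proves (5).

We now apply (2) to two sign changes that preserve the prior.

First take $h^\nu=1/(L\sqrt N)$, and negate the high-frequency parts of all tasks. Outside an event of probability $N^{-2}$, we have $\mathrm{KL}=O(1)$. Also $\mathbb E\Gamma=2(\Psi(1)-\Psi(0))$. Hence $\mathbb ER_T\gtrsim Th^\nu\gtrsim\sqrt{T/n}$.

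Next take $h^\nu=1/(L\lambda\sqrt T)$, and negate only the high-frequency part of $u^i$. Again $\mathrm{KL}=O(1)$. By convexity,
$$\mathbb E\Gamma=2\big(\Psi(1)-\Psi(\sqrt{1-\lambda^2})\big)\ge\lambda^2\big(\Psi(1)-\Psi(0)\big).$$
Hence $\mathbb ER_T\gtrsim T\lambda^2h^\nu\gtrsim\lambda\sqrt T$.

#### The private cost for $\nu>1$

**Lemma 7** *Let $N^{-C}\le\ell\le D\le1$, with $D=1$ if $\nu\ge2$. Suppose that $a>0$ satisfies*
$$a\le\ell^{b-1},\qquad a\le\lambda D^{\nu-1},\qquad Ta^2\ell^2\le1,\qquad Ta^3\ell D^{2-b}\le1.$$
*Then every policy has $\mathbb ER_T\gtrsim Ta^2\ell^{2-b}$.*

**Proof** Fix a task $i$. Put $s=a\ell$, $h=\ell/L$ and $a'=aL^{-4}$. Define $\xi_0$ by $(\xi_0+1)a'=Ah^{b-1}$, so that $\xi_0+1\ge L$. For a central $h$-cell $J$ and $0\le\xi\le\xi_0+1$, let
$$\phi(y)=a'(y-z_J)_1\,\chi\big((y-z_J)/D\big),\qquad F_\xi=f^i-3w_J+\xi\phi,\qquad H(\xi)=\max F_\xi.$$
Let $\omega_\xi$ be the joint shift that turns $f^i$ into $F_\xi$. Let $\omega_\xi'$ further add $\phi$ to task $i$ alone. Since $\|\phi\|\le Ca'D^{1-\nu}$, both shifts have norm at most $C/L$.

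Suppose that $\Omega$ holds and that $f^i$ has a maximizer in $J$. Since $|\xi\phi|\le w_J$, comparison with this maximizer gives
$$\Delta_{F_\xi}\ge2w_J-8Ah^b.\tag{6}$$
In particular, every maximizer of $F_\xi$ is within $4h$ of $z_J$.

*The extra shift is hard to detect.* Within distance $\ell$ of $z_J$, we have $\phi^2\le s^2$. Farther away, (6) and the last hypothesis give $\phi^2\le w_J/(Ts)\le\Delta_{F_\xi}/(Ts)$. So for the pair $(\omega_\xi,\omega'_\xi)$ with $\xi\le\xi_0$,
$$2\sigma^2\,\mathrm{KL}\le1+R^i(\omega_\xi)/(Ts).$$
For this pair, $\Gamma$ equals $\Gamma_\xi=H(\xi)+H(\xi+1)-2H(\xi+\frac12)$. This is at most $s$, because $|\phi|\le s$ at the maximizers. Writing $\bar R=\min(R^i,Ts)$, we obtain from (2)
$$\bar R(\omega_\xi)+\bar R(\omega'_\xi)\ge cT\Gamma_\xi.\tag{7}$$

*The extra shift matters on average.* The function $H$ is convex, and integrating its second differences gives
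$$\int_0^{\xi_0}\Gamma_\xi\,d\xi\ge\tfrac14\big(H'_+(\xi_0)-H'_-(1)\big).$$
Let $x_1$ maximize $F_1$. It is an interior point, so $\nabla F_1(x_1)=0$. Also $H'_-(1)\le\phi(x_1)$. Evaluate $F_{\xi_0}$ at $x_1+\eta e_1$, where $\eta\le h$ and $\phi$ is linear. This yields
$$H'_+(\xi_0)\ge\frac{H(\xi_0)-H(1)}{\xi_0-1}\ge\phi(x_1)+a'\eta-\frac{L^C\eta^b}{\xi_0-1}.$$
Since $(\xi_0-1)a'\ge Ah^{b-1}/2$, the last term is at most $a'\eta/2$ for some $\eta\approx h$. The average of $\Gamma_\xi$ over $[0,\xi_0]$ is therefore $\gtrsim a'h/\xi_0\gtrsim a^2\ell^{2-b}$.

*Return to the prior.* Let $\mathcal G_J$ be the event that the gap of task $i$ satisfies the bound in (6). Apply (1) to $\bar R1_{\mathcal G_J}/(Ts)$ with both shifts. Then use (7) and average over $\xi$ to get
$$\mathbb E[\bar R1_{\mathcal G_J}]\gtrsim Ta^2\ell^{2-b}\,\mathbb P(\Omega,\ f^i\text{ has a maximizer in }J).$$
Only $O(1)$ of the events $\mathcal G_J$ can hold at once. The probabilities on the right sum over central cells to at least $\mathbb P(\Omega\cap\mathcal E_i)\ge c$. Summing over $J$ and averaging over $i$ proves the lemma. ■

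For $\nu<2$, let $T_1=\lambda^{-(3\nu-2)/(\nu-1)}$. Direct substitution shows that each row below satisfies the hypotheses of Lemma 7. In each row, the last entry is at least $P$.

| Case | $D$ | $a$ | $\ell$ | $Ta^2\ell^{2-b}$ |
|---|---|---|---|---|
| $T\le\lambda^{-4}$ | $1$ | $\lambda$ | $1/(\lambda\sqrt T)$ | $\lambda^bT^{b/2}$ |
| $T>\lambda^{-4}$, $\nu\ge2$ | $1$ | $T^{-1/4}$ | $T^{-1/4}$ | $\sqrt T$ |
| $T>\lambda^{-4}$, $\nu\le\frac32$ | $(\lambda^4T)^{-1/(2\nu)}$ | $\lambda D^{\nu-1}$ | $\lambda D$ | $\lambda^{2-\nu}\sqrt T$ |
| $\lambda^{-4}<T\le T_1$, $\frac32<\nu<2$ | $1$ | $\lambda$ | $1/(\lambda^3T)$ | $\lambda^{3\nu-4}T^{\nu-1}$ |
| $T>T_1$, $\frac32<\nu<2$ | $(T_1/T)^{1/(2\nu)}$ | $\lambda D^{\nu-1}$ | $\lambda^{1/(\nu-1)}D$ | $\lambda^{\frac{2-\nu}{2\nu-2}}\sqrt T$ |

#### The shared cost for $\nu>1$

We now index single queries by $q=(i,t)$. Let $\tau_q$ be the posterior standard deviation of $\partial_1f^i(x_q)$ before round $t$, and let $p=b/(b-1)\ge2$.

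Take $x\in[1/8,7/8]^d$ with gap $\Delta$, and move along the gradient by $\frac18\min(1,\Delta+1/N)^{1/b}$. On $\Omega$, Taylor's formula gives $|\nabla f^i(x)|^p\lesssim\Delta+1/N$. By Jensen's inequality, $\tau_q^p$ is at most the posterior mean of $|\nabla f^i(x_q)|^p$. Treating $\Omega^c$ by Cauchy–Schwarz, we get
$$\mathbb E\sum_{q:\ x_q\in[1/8,7/8]^d}\tau_q^p\lesssim\mathbb E\,\mathrm{Reg}.\tag{8}$$

For every smooth $\phi$, we also have
$$\tau_q^2\ge\frac{\partial_1\phi(x_q)^2}{\|\phi\|^2+\sigma^{-2}\sum_{q'}\phi(x_{q'})^2},\tag{9}$$
where the sum runs over all $N$ queries. To see this, fix the query locations. The posterior mean is a linear combination of the observations, with some coefficient vector $v$. Its error is a linear functional $\Xi$ of $\omega$ plus noise, so $\tau_q^2=\mathrm{Var}\,\Xi+\sigma^2|v|^2$. Applying $\Xi$ to the joint shift by $\phi$ gives
$$|\partial_1\phi(x_q)|\le\sqrt{\mathrm{Var}\,\Xi}\,\|\phi\|+|v|\Big(\sum_{q'}\phi(x_{q'})^2\Big)^{1/2},$$
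and Cauchy–Schwarz yields (9). This is a deterministic statement about the locations, so $\phi$ may depend on the entire run.

**Equicorrelated tasks with $\nu>2$.** By Lemma 2, it suffices to show $\mathbb E\,\mathrm{Reg}\gtrsim\sqrt N$. We may assume $\lambda^2\le N^{-1/2}$, since otherwise $P\ge\sqrt{T/n}$. We may also assume $\mathbb E\,\mathrm{Reg}\le\sqrt N$.

With constant probability, $\Omega$ holds, $\mathrm{Reg}\le C\sqrt N$, and the shared field is close to $-|x-o|^2$ in $C^2$. It is then strongly concave, with a maximizer $x^\circ$ near $o$. Hence $|x-x^\circ|^2\lesssim\Delta_{f^j}(x)+\lambda^2$ for all $j$ and $x$, and so $\sum_q|x_q-x^\circ|^2\lesssim\sqrt N$. In particular, at least half of the queries lie in $[1/8,7/8]^d$. Taking $\phi(y)=(y-x^\circ)_1$ in (9) gives $\tau_q^2\gtrsim N^{-1/2}$. Now (8) finishes this case.

**General $K$ with $1<\nu\le2$.** Since $S(\epsilon)\le\min(T\epsilon,1/\epsilon)$, we need only treat $1/N\le\epsilon\le L^{-4}$. Put $h=\epsilon^{1/\nu}$ and $\delta=\epsilon^\kappa=h^{\nu-1}$.

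*Visiting a cell is costly.* Let $N_J$ be the total number of queries in the $h$-cell $J$. Call a nonempty cell *stable* if no cell within distance $h$ has more than $2N_J$ queries. For $x_q$ in a stable cell, apply (9) with
$$\phi(y)=\eta^{\nu-1}(y-x_q)_1\,\chi\big((y-x_q)/\eta\big),\qquad\eta^\nu=\min(\epsilon,N_J^{-1/2}).$$
The denominator is $O(1)$, so $\tau_q^p\ge c\eta^\nu$. Hence $\sum_{x_q\in J}\tau_q^p\ge c\epsilon\min(N_J,\epsilon^{-2})$.

From any nonempty central cell, move repeatedly to a cell within distance $h$ that has more than twice as many queries. After at most $\log_2N$ moves we reach a stable cell inside $[1/8,7/8]^d$. Each stable cell is reached from $\lesssim1$ starting cells. So (8) gives
$$\epsilon\,\mathbb E\sum_{J\text{ central}}\min(N_J,\epsilon^{-2})\lesssim\mathbb E\,\mathrm{Reg}.\tag{10}$$

*A well-spread set of queries.* Choose a maximal set $Q\subseteq[n]\times[T]$ subject to the following constraint. For every $\varrho\ge\delta$, the tasks in any ball of radius $\varrho$ in the task metric account for at most $\epsilon^{-2}(\varrho/\delta)^d$ elements of $Q$.

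By maximality, a task with fewer than $T$ elements in $Q$ lies in a ball that is filled to at least half of its limit. The Vitali covering lemma selects disjoint such balls whose threefold enlargements cover all these tasks. Form one group from each enlargement, and leave the remaining tasks as singletons. This partition shows that
$$nS(\epsilon)\le C\epsilon|Q|.$$
It remains to prove $\mathbb E\,\mathrm{Reg}\gtrsim\epsilon|Q|$.

*These queries visit many cells.* Let $m_J$ count the $(i,t)\in Q$ for which $\Omega\cap\mathcal E_i$ holds and $x_t^i$ is an $\epsilon$-optimal point in $J$. Only central cells have $m_J>0$, and
$$\mathbb E\sum_Jm_J\ge c|Q|-\mathbb E\,\mathrm{Reg}/\epsilon.$$
We may assume that the right side is at least $c|Q|/2$, since otherwise we are done.

Suppose that queries of tasks $i$ and $j$ are counted in the same cell $J$. On $\mathcal E_i\cap\mathcal E_j$ we have $\sup|f^i+f^j|\ge0.4$, so $\Omega$ forces $1+K_{ij}\gtrsim1$. Both gradients at $z_J$ are $\lesssim\delta$, and therefore so is the gradient of $f^j-K_{ij}f^i$ there. This field is independent of $f^i$, and it equals a unit field multiplied by $\sqrt{1-K_{ij}^2}\gtrsim\delta_{ij}$.

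Condition on $f^i$, take a union bound over its near-optimal cells, and apply Lemma 3. The probability of such a collision is then $\lesssim\min(1,\delta/\delta_{ij})^d$. Summing over dyadic ranges of $\delta_{ij}$ and using the constraint on $Q$ gives
$$\mathbb E\sum_Jm_J^2\lesssim\epsilon^{-2}|Q|.$$

For $0<\gamma\le1$, we have $\min(m,\epsilon^{-2})\ge\gamma m-\gamma^2\epsilon^2m^2$. With $\gamma=L^{-C}$, the two moment bounds give $\mathbb E\sum_J\min(m_J,\epsilon^{-2})\gtrsim|Q|$. Since $m_J\le N_J$, inequality (10) completes the proof. ■

### A.6 Proof of Lemma 2

Distinct tasks are at distance $\sqrt2\lambda$. Up to constants,
$$S(\epsilon)=\min\Big\{T\epsilon,\ \frac1\epsilon,\ \frac{1+\lambda^d\epsilon^{-\kappa d}}{n\epsilon}\Big\}.$$
For the upper bound, use singletons or a single group. For the lower bound, either some group of size at least two takes the second term in its minimum, or every task pays at least $\min(T\epsilon,1/\epsilon)$. Balancing $T\epsilon$ against the decreasing terms gives $S\approx\sqrt{T/n}+W$.

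If $\nu\le1$, then $\kappa=0$ and $W\le\sqrt{T/n}$. If $\nu\ge2$, then $\kappa=1/2$, and $(\lambda^d/N)^{1/(2+d/2)}$ is a weighted geometric mean of $\lambda^2$ and $N^{-1/2}$. Hence $W\le P+\sqrt{T/n}$. ■
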